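# Guaranteed Matching Values under Maximum Entropy in Growing Knowledge Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the profile matching theory of Martinez-Gil, Paoletti, Rácz, Sali and Schewe, a finite lattice of concepts may carry extra edges, each stating that one concept implies another to some degree. Fuzzy matching multiplies degrees along paths. Probabilistic matching uses the maximum entropy model, and its values change when the knowledge base grows. We read degrees as lower bounds on conditional probabilities and ask which probabilistic matching value is *guaranteed*, i.e. survives every addition of concepts and edges. For a single requested concept the guarantee is exactly the fuzzy value. This lower bound fails for every Rényi entropy of finite positive order other than Shannon's. For $k$ requested concepts in a lattice of size $n$, a linear program yields a number $\beta$ such that the guarantee lies between $\beta$ and $\min\{\beta^{1/k},(2n+1)^n\beta\}$. Both estimates are close to the best that an efficient algorithm can offer, unless P = NP. Even if all extra edges have the same fixed rational degree below 1, it is NP-hard to approximate the logarithm of the guarantee within a factor $k^{1-\varepsilon}$, or the guarantee itself within a factor $c^n$ for some $c>1$.

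## 1. Introduction

A profile lists the skills of an applicant or the requirements of a job, and a matching value says how far the former meet the latter. In the theory of Martinez-Gil et al. [1], skills are concepts in a lattice. Extra edges may record that, say, knowledge of PHP suggests knowledge of JavaScript to degree 0.9. Section 6 of [1], building on [2], evaluates such edges in two ways. The fuzzy method gives each concept the largest product of degrees along a path from the applicant's profile. The probabilistic method turns the edges into constraints on conditional probabilities and selects the model of maximum entropy. It returns the probability of the requested profile given the applicant's profile.

Each method has a weak point. Probability theory does not justify multiplication along paths. If 90% of PHP programmers know JavaScript and 90% of JavaScript programmers know HTML, it is still possible that no PHP programmer knows HTML. Maximum entropy, in turn, depends on the whole knowledge base. Inserting one concept can lower the value of an applicant whose profile has not changed.

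It is therefore natural to ask how low a probabilistic matching value can fall as the knowledge base grows. We call this infimum the *guaranteed matching value*. It turns out to connect the two methods.

### 1.1. Our Contribution

Throughout we use the first of the two readings in [1]: an edge from $a$ to $b$ of degree $d$ requires the probability of $b$ given $a$ to be at least $d$.

Our first main result is that the guarantee for a single requested concept equals its fuzzy value (Theorem 3.2). No addition of concepts or edges can push the probabilistic value below the fuzzy one. Adding concepts alone can bring it arbitrarily close. We also show that the lower bound fails for each Rényi entropy of order $\rho\in(0,\infty)\setminus\{1\}$ (Theorem 3.3).

Our second main result concerns $k$ requested concepts in a lattice with $n$ elements. Paths are then replaced by fractional Steiner trees. Their optimal value $\beta$ is obtained by linear programming, and the guarantee $\mu^*$ satisfies
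$$\beta\le\mu^*\le\min\{\beta^{1/k},(2n+1)^n\beta\}$$
(Theorem 4.3).

Our third main result explains the remaining gap. Take the incidence lattice of a graph, with extra edges of one fixed degree below 1 from the top concept. Then $\ln(1/\mu^*)$ equals the independence number up to a logarithmic factor (Theorem 5.2). Consequently, unless P = NP, no polynomial-time algorithm replaces the factor $k$ above by $k^{1-\varepsilon}$, or the factor $(2n+1)^n$ by $c^n$ for a certain $c>1$ (Theorem 5.3).

### 1.2. Related Work

The closest result on chaining is Kern-Isberner's rule [3]. If a knowledge base consists exactly of the conditionals $(b|a)[x]$ and $(c|b)[y]$, then maximum entropy gives $(c|a)$ the value $xy+(1-x)/2$. This rule does not apply once other conditionals are present. Halpern and Koller [4] proved that an inference procedure that is unaffected by all conservative extensions is essentially logical entailment. Our extensions stay within the language of enriched lattices, and considerably more than entailment survives them. We are not aware of earlier work that determines what survives.

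Our main tool is the four functions theorem of Ahlswede and Daykin [5], a strengthening of the FKG inequality [6]. The duality between one-sided moment conditions and log-supermodular distributions is familiar in statistics [7]. Simulating such distributions by implications and weights is a standard technique in approximate counting [8, 9]. Here the simulation must also produce a lattice and preserve the given meets and joins. It is known that Rényi entropies can correlate separately constrained systems [10], and Theorem 3.3 exploits this effect.

The number $\beta$ comes from the flow relaxation of the directed Steiner tree problem [11]. In database theory, Abo Khamis et al. [12] showed that coverage functions are extremal among polymatroids with simple degree constraints, and Im et al. [13] expressed the resulting bound by flows. Lemma 4.1 is in essence their inequality applied to negative log-probabilities. Over polymatroids that bound is attained, whereas Section 5 shows that maximum entropy models can stay exponentially far from it. The proof combines the theorem of Motzkin and Straus [14] with conditioning in random order, a device used in correlation rounding [15].

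### 1.3. Organisation of the Article

Section 2 defines guaranteed matching values and describes the maximum entropy model. Section 3 treats single concepts, and Section 4 treats arbitrary requested profiles. Section 5 contains the hardness results. Section 6 concludes with limitations and open questions.

## 2. Enriched Lattices and Their Extensions

In this section we recall the two matching methods and establish the correlation inequality behind all our lower bounds.

**Definition 2.1.** An *enriched lattice* $K=(\mathcal L,E,d)$ consists of a finite lattice $\mathcal L$ of concepts, a set $E$ of ordered pairs of distinct concepts, and degrees $d:E\to(0,1]$. Every pair $(a,b)$ with $a<b$ belongs to $E$ and has degree 1. The other members of $E$ are the *extra edges*. A *profile* is a non-empty subset of $\mathcal L$.

The *length* of a path is the product of its degrees, and the empty path has length 1. For a profile $F$, let $\widehat F(v)$ be the largest length of a path from $F$ to $v$, or 0 if there is no such path. This is the fuzzy filter of [1]. We write $\widehat F_d$ when the degrees vary.

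Call $f:\mathcal L\to[0,1]$ *compatible* with $F$ and $d$ if $f=1$ on $F$ and $f(b)\ge d(a,b)f(a)$ for all edges $(a,b)$. Clearly $\widehat F$ is the least compatible function.

A *world* is a set $X\subseteq\mathcal L$ that is closed under the edges of degree 1. As in [1], it may be empty and need not be closed under meets. We write $x_v$ for the indicator of $v\in X$. For a distribution $P$ on worlds, $P[S]$ denotes the probability that $S\subseteq X$, and $P[T\mid S]=P[S\cup T]/P[S]$. Inside these brackets we omit braces and write unions with commas.

**Definition 2.2.** A *model* of $K$ is a distribution on worlds with $P[a,b]\ge d(a,b)P[a]$ for every edge. Let $P_K$ be the model of maximum Shannon entropy. The *probabilistic matching value* of a given profile $F$ for a requested profile $G$ is $\mu_K(F,G)=P_K[G\mid F]$.

The models form a compact convex set containing the point mass at $\mathcal L$, so $P_K$ exists and is unique.

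We use the following form of the four functions theorem [5]. Suppose that a distribution on the subsets of a finite set is *log-supermodular*, i.e. $P(X)P(Y)\le P(X\cup Y)P(X\cap Y)$ for all $X,Y$. Then all families $\mathcal A,\mathcal B$ of subsets satisfy
$$P(\mathcal A)P(\mathcal B)\le P(\mathcal A\vee\mathcal B)\,P(\mathcal A\wedge\mathcal B).\tag{1}$$
Here $\mathcal A\vee\mathcal B$ and $\mathcal A\wedge\mathcal B$ consist of the sets $X\cup Y$ and $X\cap Y$, respectively, with $X\in\mathcal A$ and $Y\in\mathcal B$.

**Lemma 2.1.** *There are numbers $\lambda_{ab}\ge0$, one for each edge of degree below 1, such that on worlds*
$$P_K(X)\propto\exp\sum_{(a,b)}\lambda_{ab}\,x_a\bigl(x_b-d(a,b)\bigr).\tag{2}$$
*In particular, $P_K[S]>0$ for all $S$. Moreover, $P_K$ is log-supermodular, and*
$$P_K[T\mid S]\le P_K[T\mid S']\qquad\text{whenever }S\subseteq S'.\tag{3}$$

*Proof.* Edges of degree 1 are satisfied by every distribution on worlds. The constraint of any other edge says that $x_a(x_b-d(a,b))$ has non-negative expectation. These constraints hold strictly at the point mass at $\mathcal L$, and still do after mixing in a little of the uniform distribution.

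By Slater's condition there are multipliers $\lambda_{ab}\ge0$ such that $P_K$ maximises, over all distributions on worlds, the entropy plus the expectation of the sum in (2). The unique maximiser is the distribution (2).

Worlds are closed under union and intersection, $x_ax_b$ is supermodular, and $x_a$ is modular. Hence $P_K$ is log-supermodular. Applying (1) to the supersets of $S\cup T$ and the supersets of $S'$ gives $P_K[S,T]\,P_K[S']\le P_K[S',T]\,P_K[S]$, which is (3). ∎

**Definition 2.3.** An enriched lattice $K'=(\mathcal L',E',d')$ is an *extension* of $K$ if $\mathcal L\subseteq\mathcal L'$, $E\subseteq E'$ and $d'\ge d$ on $E$. It is a *refinement* if, in addition, $\mathcal L$ is a sublattice of $\mathcal L'$ and the extra edges and their degrees are unchanged. The top and bottom elements may be new. For profiles $F,G\subseteq\mathcal L$ the *guaranteed matching value* is
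$$\mu_K^*(F,G)=\inf\{\mu_{K'}(F,G)\mid K'\text{ is an extension of }K\}.$$

**Example 2.1.** In the chain Java $<$ Programming, the matching value of $\{\text{Programming}\}$ for $\{\text{Java}\}$ is $1/2$. Inserting a chain of $m$ intermediate concepts lowers it to $1/(m+2)$, so the guarantee is 0. With an extra edge of degree 0.2 from Programming to Java, the value becomes $\max\{0.2,\,1/(m+2)\}$.

## 3. Guarantees for Single Concepts

In this section we first determine which distributions refinements can approach. We then identify the guarantee for a single concept.

### 3.1. Constructing Refinements

The *trace* of a random set $Y$ is the distribution of $Y\cap\mathcal L$.

**Definition 3.1.** Take a finite set $\Omega\supseteq\mathcal L$, a set $I$ of arcs between distinct elements of $\Omega$, and weights $w:\Omega\to(0,\infty)$. Choose a set $Y\subseteq\Omega$ that is closed under the arcs, with probability proportional to $\prod_{v\in Y}w(v)$. The trace of such a set is called *implicational*.

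**Lemma 3.1.** *Every implicational model of $K$ is a limit of traces of models $P_{K'}$, where the $K'$ are refinements of $K$.*

*Proof.* Let the model be given by $(\Omega,I,w)$. Adding the edges of degree 1 to $I$ changes nothing. Next add an element of small weight with arcs to all other elements. This mixes in a little of the point mass at $\mathcal L$, so the constraints of all edges of degree below 1 become strict. After a further small perturbation the weights are rational. It suffices to treat this case.

Start with the poset $Q_0$ consisting of $\mathcal L$ and the elements of $\Omega\setminus\mathcal L$ as isolated points. We attach new elements and count how many up-sets of the larger poset extend a given up-set $Y$ of $Q_0$.

A chain of $N-1$ new elements below $v$ contributes the factor $N$ if $v\in Y$, and 1 otherwise. Such a chain above $v$ contributes 1 if $v\in Y$, and $N$ otherwise. Thus we can give $v$ any positive rational weight, up to a factor independent of $Y$. We do so for $w$.

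For an arc $(u,v)$, attach five new elements forming a fence
$$u>p_1<p_2>p_3<p_4>p_5<v.$$
It contributes 5, 8 or 13, according to whether $Y$ contains none, one or both of $u,v$. Give $u$ the additional weight $8/13$ and $v$ the additional weight $5/8$. The product is then $5\cdot\frac{64}{65}$ if $u\in Y$ and $v\notin Y$, and 5 in the other three cases.

Do this $m$ times for each arc, and call the resulting poset $Q$. The number of up-sets of $Q$ extending $Y$ is
$$C_m\left(\tfrac{64}{65}\right)^{m\,\nu(Y)}\prod_{v\in Y}w(v),\tag{4}$$
where $\nu(Y)$ counts the arcs leaving $Y$, and $C_m\ge5^m$ is independent of $Y$.

In $Q_0$, any two elements with a common upper bound have a least one. The poset $Q$ arises from $Q_0$ by repeatedly adding one of the following:

1. an isolated element;
2. a maximal element with one lower cover, or a minimal element with one upper cover;
3. a maximal element covering just two minimal elements that had no common upper bound.

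The third step is used for $p_2$ and $p_4$. Each step preserves the stated property and all existing meets and joins. Adding a new top and a new bottom to $Q$ therefore gives a lattice $\mathcal L'$ with sublattice $\mathcal L$. Let $K'$ be the corresponding refinement.

Apart from $\emptyset$ and $\mathcal L'$, the worlds of $K'$ correspond to the up-sets of $Q$ that respect the extra edges of degree 1. By (4), the trace of the uniform distribution on these worlds tends to the given model as $m\to\infty$. By strictness, the uniform distribution is a model of $K'$ for large $m$. It then equals $P_{K'}$. ∎

Conversely, for every extension $K'$ the trace of $P_{K'}$ is an implicational model of $K$. Indeed, a factor $e^{-\lambda dx_a}$ in (2) is a weight. A factor $e^{\lambda x_ax_b}$ with $\lambda>0$ is produced by an auxiliary element of weight $e^\lambda-1$ with arcs to $a$ and $b$. Hence restricting the infimum in Definition 2.3 to refinements does not change it.

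### 3.2. Fuzzy Filters as Guarantees

We can now prove the first main result.

**Theorem 3.2.** *Let $F$ be a profile in $K$.*

1. *For every extension $K'$, the function $v\mapsto\mu_{K'}(F,\{v\})$ on $\mathcal L$ is compatible with $F$ and $d$.*
2. *Every compatible function is a limit of such functions arising from refinements.*

*In particular, $\mu_K^*(F,\{g\})=\widehat F(g)$ for every concept $g$, and one sequence of refinements approaches all these values simultaneously.*

*Proof.* Let $P=P_{K'}$. The function in part 1 equals 1 on $F$. For an edge $(a,b)$, inequality (3) gives
$$P[b\mid F]\ge P[a\mid F]\,P[b\mid F,a]\ge P[a\mid F]\,P[b\mid a]\ge d(a,b)\,P[a\mid F].$$

For part 2 let $f$ be compatible. Since $(1-\varepsilon)f+\varepsilon$ is also compatible, we may assume $f>0$. Let $1=t_1>\dots>t_s$ be its values, and put $t_{s+1}=0$. Give $X_i=\{v\mid f(v)\ge t_i\}$ the probability $m_i=(t_i-t_{i+1})/2$, and give $X_0=\emptyset$ the probability $m_0=1/2$.

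This distribution $P$ satisfies $P[S]=\frac12\min_{v\in S}f(v)$ for non-empty $S$. It is therefore a model, and $P[v\mid F]=f(v)$. It is also implicational. Take all arcs $(u,v)$ with $f(u)\le f(v)$, give one element of each $X_i\setminus X_{i-1}$ the weight $m_i/m_{i-1}$, and give all other elements weight 1. Lemma 3.1 now proves part 2.

The final statement follows because $\widehat F$ is the least compatible function. ∎

For a fixed requested fuzzy filter, the weighted matching value of [1] is continuous and monotone in the applicant's fuzzy filter. By Theorem 3.2 it is exactly the infimum, over all extensions, of the values obtained by using the probabilities $P_{K'}[v\mid F]$ as membership grades.

### 3.3. Other Entropies

The lower bound depends on the use of Shannon entropy. Recall that the Rényi entropy of order $\rho$ is $\frac1{1-\rho}\ln\sum_XP(X)^\rho$.

**Theorem 3.3.** *For each $\rho\in(0,\infty)\setminus\{1\}$ there is an enriched lattice with two extra edges whose model $P$ of maximum Rényi entropy of order $\rho$ satisfies $P[g\mid F]<\widehat F(g)$ for some concept $g$ and some singleton $F$.*

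*Proof.* Let $\mathcal L$ consist of $\top$, $\bot$, and $M+3$ pairwise incomparable concepts, including $a,b,g$. The extra edges are $(a,b)$ and $(\top,g)$, with degrees $d_1$ and $d_2$ to be determined. Put $\psi(t)=|t|^{1/(\rho-1)}$ on the half-line $J=\{t\mid(\rho-1)t>0\}$. Fix $t_-<t_+$ with $[t_-,t_++1]\subset J$.

We define $P$ by unnormalised masses. A world containing $a$ has mass $\psi(t_++x_g)$ if it contains $b$, and $\psi(t_-+x_g)$ otherwise. This determines $d_1:=P[b\mid a]$. Put $t_0=d_1t_++(1-d_1)t_-$, and give the other non-empty worlds mass $\psi(t_0+x_g)$. This determines $d_2:=P[g\mid\top]$. Finally, give $\emptyset$ the mass $\psi(t_0+d_2)$.

Every world now has mass $\psi(\tau(X))$, where
$$\tau(X)=t_0+d_2+(t_+-t_-)\,x_a(x_b-d_1)+x_\top(x_g-d_2).$$
The gradient at $P$ of the strictly concave function $\frac1{1-\rho}\sum_XP(X)^\rho$ is a negative multiple of $\tau$. Both constraints are tight and have positive coefficients in $\tau$. By the Karush–Kuhn–Tucker conditions, $P$ is the model of maximum Rényi entropy.

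Let $M\to\infty$. The world $\mathcal L$ becomes negligible, and $d_1$ tends to a limit in $(0,1)$. Given $\top$ and the values of $x_a,x_b$, the probability of $g$ tends to
$$R(t)=\frac{\psi(t+1)}{\psi(t)+\psi(t+1)}$$
at the appropriate $t\in\{t_-,t_0,t_+\}$. The strict inequalities below hold in the limit, and hence for large $M$.

If $\rho>1$, then $R$ is strictly decreasing. So among non-empty worlds, $g$ is less likely with $b$ than without $b$. Thus $P[g\mid b]<d_2$.

If $\rho<1$, put $p=1/(1-\rho)>1$ and $u=-t-1>0$. Then $R=1/(1+(u/(1+u))^p)$, and $R''\sim-p(p-1)u^{p-2}$ as $u\to0$. We may therefore choose $[t_-,t_+]$ so that $R$ is strictly concave on it. Then $d_1R(t_+)+(1-d_1)R(t_-)<R(t_0)$, which gives $P[g\mid a]<d_2$.

From both $a$ and $b$, the path to $g$ through $\top$ has length $d_2$. ∎

## 4. Guarantees for Requested Profiles

We now fix profiles $F$ and $G$ in $K$, and write $k=|G|$ and $n=|\mathcal L|$. Paths to different requested concepts may share edges, so we distribute each degree among these concepts.

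### 4.1. Splitting the Degrees

**Definition 4.1.** A *splitting* is a family of functions $d_g:E\to(0,1]$, for $g\in G$, with $\prod_gd_g(e)\ge d(e)$ for every edge $e$. Put
$$\beta=\min\prod_{g\in G}\widehat F_{d_g}(g),$$
where the minimum is over the compact set of splittings.

If some $g\in G$ is unreachable from $F$, then $\beta=0$. Otherwise, taking logarithms shows that $\ln(1/\beta)$ is the maximum of $\sum_g\pi_g(g)$ subject to
$$\pi_g|_F=0,\qquad\pi_g(b)-\pi_g(a)\le c_g(a,b),\qquad c_g\ge0,\qquad\sum_gc_g(e)\le\ln\frac1{d(e)}.$$
For rational degrees, this linear program gives $\ln(1/\beta)$ to any prescribed number of digits in polynomial time. Its dual gives
$$\beta=\max_z\prod_{e\in E}d(e)^{z(e)},$$
where $z$ ranges over the non-negative capacities that admit, for each $g\in G$ separately, a unit flow from $F$ to $g$. These are the *fractional Steiner trees*.

**Example 4.1.** Take three incomparable skills $g_1,g_2,g_3$ and a combination concept $m_{ij}<g_i,g_j$ for each pair, together with $\top$ and $\bot$. Let $F=\{\top\}$ and $G=\{g_1,g_2,g_3\}$, with extra edges of degree $\delta$ from $\top$ to the three combinations. The product of the fuzzy values is $\delta^3$, and the best tree has value $\delta^2$. Capacity $1/2$ on each extra edge is optimal and gives $\beta=\delta^{3/2}$.

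### 4.2. Lower and Upper Bounds

**Lemma 4.1.** *Every extension $K'$ satisfies $\mu_{K'}(F,G)\ge\beta$.*

*Proof.* Write $P=P_{K'}$, $G=\{g_1,\dots,g_k\}$ and $S_i=F\cup\{g_1,\dots,g_i\}$. For an edge $(a,b)$ define
$$d_i(a,b)=\frac{P[b\mid S_{i-1},a]}{P[b\mid S_i,a]}=\frac{P[g_i\mid S_{i-1},a]}{P[g_i\mid S_{i-1},a,b]}.$$
The two expressions agree by Bayes' rule, and they lie in $(0,1]$ by (3). The first one telescopes, so $\prod_id_i(a,b)\ge P[b\mid F,a]\ge d(a,b)$. Thus the $d_i$ form a splitting.

Next put
$$f_i(v)=\frac{P[g_i\mid S_{i-1}]}{P[g_i\mid S_{i-1},v]}\in(0,1].$$
Then $f_i=1$ on $F$. By the second expression for $d_i$ and by (3),
$$d_i(a,b)f_i(a)=\frac{P[g_i\mid S_{i-1}]}{P[g_i\mid S_{i-1},a,b]}\le f_i(b).$$
Hence $\widehat F_{d_i}(g_i)\le f_i(g_i)=P[g_i\mid S_{i-1}]$. Multiplying over $i$ proves the lemma. ∎

Call an edge *strong* if its degree exceeds $1/2$, and *weak* otherwise. Let $\operatorname{cl}(S)$ be the closure of $S$ under strong edges. Let $r$ be the largest size of $\operatorname{cl}(\{b\})$ over weak edges $(a,b)$, with $r=1$ if there are none. Thus $r\le n$.

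**Lemma 4.2.** *We have $\mu_K^*(F,G)\le(2r+1)^n\beta$.*

*Proof.* If $\beta=0$, the claim follows from Theorem 3.2. Otherwise take an optimal splitting and put $f_g=\max\{\widehat F_{d_g},\beta\}$. Each $f_g$ is positive and compatible with $F$ and $d_g$, and $\prod_gf_g(g)=\beta$. Define
$$\Phi(X)=\prod_{g\in G}\min_{v\in X}f_g(v),\qquad\Phi(\emptyset)=1.$$
Then $\Phi(F)=1$, and $\Phi(X)\le\beta$ for $X\supseteq G$. Compatibility gives
$$\Phi(X\cup\{b\})\ge d(a,b)\,\Phi(X)\qquad\text{for }a\in X,\ (a,b)\in E.\tag{5}$$
Put $\kappa=2r$. Give each set $X$ that is closed under strong edges the mass $W(X)=\kappa^{|X|}\Phi(X)$, and let $P$ be the normalised distribution.

*The distribution is implicational.* Let $1=t_0>\dots>t_s$ be the values of $f_g$. Then $\min_Xf_g$ is the product of the ratios $\sigma_i=t_i/t_{i-1}$ over those $i\ge1$ for which $X$ meets $U_i=\{v\mid f_g(v)\le t_i\}$. Introduce an auxiliary element of weight $\sigma_i/(1-\sigma_i)$ with an arc from every member of $U_i$. It contributes $\sigma_i/(1-\sigma_i)$ if $X$ meets $U_i$, and $1/(1-\sigma_i)$ otherwise. Doing this for all $g$ and $i$ produces $\Phi$ up to a constant. Finally, use the strong edges as arcs and give each concept weight $\kappa$.

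*The distribution is a model.* Strong edges are never violated. Let $(a,b)$ be weak, of degree $\delta$, and let $X$ be closed with $a\in X$ and $b\notin X$. Put $Y=X\cup\operatorname{cl}(\{b\})$ and $T=Y\setminus X$. We can obtain $Y$ by adding $b$ and then the other members of $T$ along strong edges. By (5),
$$W(X)\le\frac1{\delta\kappa}\Bigl(\frac2\kappa\Bigr)^{|T|-1}W(Y).$$
For fixed $Y$, the set $X$ is determined by $T$, and $b\in T\subseteq\operatorname{cl}(\{b\})$. So all sets $X$ leading to $Y$ have total mass at most
$$\frac{(1+1/r)^{r-1}}{2r\delta}\,W(Y)\le\frac{W(Y)}{2\delta}\le\frac{1-\delta}{\delta}\,W(Y).$$
Summing over $Y$ gives $P[a]-P[a,b]\le\frac{1-\delta}\delta P[a,b]$, i.e. $P[a,b]\ge\delta P[a]$.

*Its matching value is small.* The sets containing $F\cup G$ have total mass at most $\beta\kappa^{|F|}(1+\kappa)^{n-|F|}$. By (5) and $\kappa\ge2$, we have $W(\operatorname{cl}(F))\ge\kappa^{|F|}$. Thus $P[G\mid F]\le(1+\kappa)^n\beta$, and Lemma 3.1 completes the proof. ∎

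The two lemmas yield the second main result.

**Theorem 4.3.** *For every enriched lattice with $n$ concepts and all profiles $F,G$ with $|G|=k$,*
$$\beta\le\mu_K^*(F,G)\le\min\{\beta^{1/k},\,(2n+1)^n\beta\}.$$

*Proof.* Only the bound $\beta^{1/k}$ remains. Every splitting has $d_g\ge d$, so $\beta\ge\prod_g\widehat F(g)$. Theorem 3.2 gives $\mu_K^*(F,G)\le\min_g\widehat F(g)\le\beta^{1/k}$. ∎

Raising all degrees to a power $t$ replaces $\beta$ by $\beta^t$. Hence the $t$-th root of the resulting guarantee tends to $\beta$ as $t\to\infty$. In this sense fractional Steiner trees give the exact exponent for small degrees.

## 5. The Complexity of Guaranteed Matching

In this section we show that for fixed degrees the guarantee behaves quite differently. We generalise Example 4.1 from a triangle to an arbitrary graph.

### 5.1. Incidence Lattices

Let $\Gamma$ be a simple graph with vertex set $V=\{1,\dots,k\}$ and independence number $\alpha$, and let $0<\delta<1$. Take a concept $g_i$ for each vertex, a concept $m_{ij}<g_i,g_j$ for each edge, and add $\top$ and $\bot$. This is a lattice, since two vertices lie on at most one edge.

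Add extra edges of degree $\delta$ from $\top$ to all $g_i$ and all $m_{ij}$, and call the result $K(\Gamma,\delta)$. We use $F=\{\top\}$ and $G=\{g_1,\dots,g_k\}$.

Fix an extension with maximum entropy model $P$. For $S\subseteq V$, let $\bar S=\{\top\}\cup\{g_i\mid i\in S\}$, and put
$$\ell_i(S)=-\ln P[g_i\mid\bar S],\qquad\theta=\frac\delta{1-\delta}.$$
By (3), $\ell_i(S)$ does not increase when $S$ grows, and $0\le\ell_i(S)\le\ln(1/\delta)\le1/\theta$. A common subconcept forces a definite decrease.

**Lemma 5.1.** *If $i=j$ or $ij$ is an edge of $\Gamma$, then for every $S\subseteq V$,*
$$\ell_i(S)-\ell_i(S\cup\{j\})\ge\theta\,\ell_i(S)\,\ell_j(S).$$

*Proof.* Write $\ell_i=\ell_i(S)$. For $i=j$ the claim follows from $\theta\ell_i\le1$.

Let $ij$ be an edge. Conditionally on $\bar S$, let $q_i$, $q_j$ and $q_{ij}$ be the probabilities that $g_i$, $g_j$ and both are absent. Let $p_i$, $p_j$ and $p_{ij}$ be the corresponding probabilities of presence.

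Apply (1) to the worlds containing $\bar S$ but not $g_i$, and the worlds containing $\bar S$ but not $g_j$. The intersection of two such worlds lacks both $g_i$ and $g_j$. Their union lacks $m_{ij}$, because each of them does. As $P[m_{ij}\mid\bar S]\ge\delta$ by (3), we obtain $q_iq_j\le(1-\delta)q_{ij}$. Therefore
$$p_{ij}-p_ip_j=q_{ij}-q_iq_j\ge\theta q_iq_j.$$
Put $u=\theta(e^{\ell_j}-1)$, so that $\theta\ell_j\le u\le1$. Using $q_i/p_i=e^{\ell_i}-1$ and the concavity of the logarithm,
$$\ell_i(S)-\ell_i(S\cup\{j\})=\ln\frac{p_{ij}}{p_ip_j}\ge\ln\bigl(1-u+ue^{\ell_i}\bigr)\ge u\ell_i\ge\theta\ell_i\ell_j.\qquad∎$$

The theorem of Motzkin and Straus [14], applied to the complement of $\Gamma$, states that all $y_1,\dots,y_k\ge0$ satisfy
$$\sum_iy_i^2+2\sum_{ij\in E(\Gamma)}y_iy_j\ge\frac1\alpha\Bigl(\sum_iy_i\Bigr)^2.\tag{6}$$

**Theorem 5.2.** *For $K=K(\Gamma,\delta)$,*
$$\alpha\ln\frac1\delta\;\le\;\ln\frac1{\mu_K^*(F,G)}\;\le\;\frac{4(1-\delta)}\delta\,\alpha\ln\frac{5k}\alpha.$$

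*Proof.* For the first inequality, take an independent set $J$ of size $\alpha$. For $i\in J$, let the block $B_i$ consist of $g_i$ and all $m_{ij}$. These blocks are disjoint. Let $B_0$ contain all remaining concepts except $\bot$.

Use arcs in both directions within each block, from each $B_i$ to $B_0$, and from $\bot$ to everything. Choose weights with product $\theta$ on each $B_i$, $i\in J$, and product 1 on $B_0$. Give $\bot$ the weight $\varepsilon$. Every closed set is a world.

Given $\top$, the resulting distribution is a mixture of two parts. One is the point mass at $\mathcal L$, whose share vanishes with $\varepsilon$. In the other, $B_0$ is present and the blocks $B_i$ are present independently with probability $\delta$. So we have an implicational model whose matching value tends to $\delta^\alpha$ as $\varepsilon\to0$. Lemma 3.1 gives $\mu_K^*(F,G)\le\delta^\alpha$.

For the second inequality, fix any extension and put $D(S)=\sum_i\ell_i(S)$. Vertices in $S$ contribute 0 to this sum. Lemma 5.1, monotonicity for the non-adjacent pairs, and (6) give
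$$\sum_{j\notin S}\bigl(D(S)-D(S\cup\{j\})\bigr)\ge\frac\theta\alpha D(S)^2.$$
Order $V$ uniformly at random, let $S_t$ consist of the first $t$ vertices, and put $D_t=\mathbb E\,D(S_t)$. By Jensen's inequality, for $t<k$,
$$D_t-D_{t+1}\ge\frac\theta{\alpha k}D_t^2.$$
Hence $1/D_{t+1}\ge1/D_t+\theta/(\alpha k)$ as long as $D_{t+1}>0$. Since $D_0\le k/\theta$, it follows that
$$D_t\le\frac{\alpha k}{\theta(\alpha+t)}.\tag{7}$$

Let $e_t=D_t/(k-t)$. This is the expectation of $\ell_i(S_t)$ when $i$ is the vertex in any fixed position after $t$. Taking position $t+1$, the chain rule gives $-\ln P[G\mid F]=\sum_{t=0}^{k-1}e_t$. Taking position $t+2$, monotonicity gives $e_{t+1}\le e_t$. Thus the terms with $t<k/2$ make up at least half of the sum. By (7),
$$-\ln P[G\mid F]\le\frac{4\alpha}\theta\sum_{0\le t<k/2}\frac1{\alpha+t}\le\frac{4\alpha}\theta\Bigl(1+\ln\frac{3k}{2\alpha}\Bigr)\le\frac{4\alpha}\theta\ln\frac{5k}\alpha.$$
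As the extension was arbitrary, the theorem follows. ∎

**Example 5.1.** For the complete graph on $k\ge2$ vertices and $\delta=1/2$, we have $\beta=2^{-k/2}$. Nevertheless, every extension has matching value at least $(5k)^{-4}$.

### 5.2. Inapproximability

We use two known results. For every $\varepsilon>0$ it is NP-hard to approximate the independence number of $k$-vertex graphs within $k^{1-\varepsilon}$ [16]. Furthermore, there is an $\eta>0$ such that, for every sufficiently large constant $\Delta$, it is NP-hard to approximate it within $\Delta^\eta$ on graphs of maximum degree at most $\Delta$ [17].

**Theorem 5.3.** *Fix a rational $\delta\in(0,1)$, and consider enriched lattices with $n$ concepts in which all extra edges have degree $\delta$.*

1. *For every $\varepsilon>0$ it is NP-hard to approximate $\ln(1/\mu_K^*(F,G))$ within a factor $|G|^{1-\varepsilon}$.*
2. *There is a $c=c(\delta)>1$ such that it is NP-hard to approximate $\mu_K^*(F,G)$ within a factor $c^n$.*

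*Proof.* The instance $K(\Gamma,\delta)$ can be built in polynomial time. By Theorem 5.2, $\ln(1/\mu_K^*)$ determines $\alpha$ within a factor $O(\log k)$. An approximation as in part 1 would therefore approximate $\alpha$ within $k^{1-\varepsilon/2}$ for large $k$.

For part 2 let $\Gamma$ have maximum degree at most $\Delta$. Then $k\le(\Delta+1)\alpha$ and $n\le(\Delta+3)k\le(\Delta+3)^2\alpha$. Define $c$ by
$$\ln c=\frac{\ln(1/\delta)}{2(\Delta+3)^2}.$$
An approximation within $c^n$ gives $\ln(1/\mu_K^*)$ with additive error at most $\frac\alpha2\ln(1/\delta)$. By Theorem 5.2 it determines $\alpha$ within a factor $O(\log\Delta)$, where the implied constant depends only on $\delta$. For a sufficiently large constant $\Delta$ this factor is below $\Delta^\eta$. ∎

For $\delta\le1/2$ these instances have $r\le4$, so $\beta$ approximates their guarantee within $9^n$ by Lemma 4.2. On this class the best polynomial-time approximation factor is therefore $2^{\Theta(n)}$, unless P = NP.

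## 6. Conclusions

We asked which part of a maximum entropy matching value survives the growth of the knowledge base. For single concepts it is precisely the fuzzy value of [1]. A longest-path computation thus gives the best lower bound that remains valid in every extension. For requested profiles, a linear program gives a lower bound whose two error estimates are close to optimal among polynomial-time methods, unless P = NP.

These results concern degrees read as lower bounds. Under the second reading in [1], which prescribes conditional probabilities exactly, a direct edge can impose a value below that of a path, so the path bound no longer holds.

Two quantitative questions remain open. We do not know whether the factor $(2n+1)^n$ in Theorem 4.3 can be replaced by $C^n$ for all enriched lattices, or whether the logarithmic factor in Theorem 5.2 is necessary.
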